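\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dm}{d_{\min}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\nm}[1]{\lVert #1\rVert_\infty}

\title{Online SyncMBQ Is Minimax Optimal: Exact-Order Sample Complexity and a Guarantee for Its Greedy Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchronous model-based $Q$-learning (SyncMBQ) updates an empirical model after each transition and then takes one Bellman step of size $\alpha$. Lim, Lee and Lee bounded its sample complexity by $\tilde O(H^4/(\dm\eps^2)+H/\alpha)$, where $H$ is the effective horizon and $\dm$ the smallest sampling probability. We lower $H^4$ to $H^3$ and determine the sample complexity up to universal constants, for every sampling distribution and every step-size. The upper bound extends to adaptive sampling and to a single trajectory. We also prove that, for $\eps\le1$, the greedy policy of the last iterate is $\eps$-optimal after $\tilde O(H^3/(\dm\eps^2)+H/\alpha)$ i.i.d.\ samples. The earlier theorem gives $H^6$ for this task.
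\end{abstract}

\section{Introduction}

A reinforcement learning agent can update its values directly from transitions, as $Q$-learning~\cite{watkins} does, or it can estimate a model and plan in it. The sharpest theory for the second approach is offline. A simulator supplies equally many samples for each state-action pair, and the empirical model is frozen and solved.

Lim, Lee and Lee~\cite{lim} studied an online alternative, SyncMBQ, which takes one Bellman step whenever the model receives a sample. Let $H=1/(1-\gamma)$, let $\gX$ be the set of state-action pairs, and suppose that pairs are drawn i.i.d.\ from a distribution $d$ with smallest entry $\dm$. Their main theorem states that
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{H^4}{\dm\eps^2}+\frac H\alpha\Big)
\end{equation}
samples give an $\eps$-accurate $Q$-function. This is a factor $H$ above the offline rate, and the standard conversion into a policy guarantee~\cite{singh} costs a further factor $H^2$. We remove both losses without changing the update. The contributions are the following.
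\begin{enumerate}
\item We prove that the worst-case sample complexity of SyncMBQ is
\begin{equation}\label{eq:new}
\Theta\Big(\frac{H^3\tau}{\eps^2}+\frac H\alpha\ln\frac H\eps\Big),\qquad
\tau:=\max_{1\le i\le|\gX|}\frac{\ln(i/\delta)}{d_{(i)}},
\end{equation}
where $d_{(1)}\le d_{(2)}\le\cdots$ are the entries of $d$ and $\delta$ is the failure probability. No logarithm is hidden, and $\eps$ may be a constant fraction of $H$. For each $d$, the first term is necessary for every estimator (Theorems~\ref{thm:value} and~\ref{thm:lower}).

\item The upper bound depends on the sampling rule only through visit counts, and it holds at all later times simultaneously. On a single trajectory, a setting left open in~\cite{lim}, the extra cost is an additive hitting-time term that does not involve $H$.

\item Under i.i.d.\ sampling and for $\eps\le1$, the greedy policy of the last iterate is $\eps$-optimal after $\tilde O(H^3/(\dm\eps^2)+H/\alpha)$ samples (Theorem~\ref{thm:policy}). For the proof we couple SyncMBQ to a switched system with Gaussian input. We bound the Bellman residual of that system through an inequality for convex functions under rotations.
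\end{enumerate}

\noindent\textbf{Related works on model-free $Q$-learning:}
The horizon dependence of ordinary $Q$-learning is $H^4$~\cite{liQ}, and variance reduction lowers it to $H^3$~\cite{sidford,wainVR}. On a single trajectory with mixing time $t_{\rm mix}$, variance-reduced $Q$-learning uses $\tilde O(H^3/(\dm\min\{1,\eps^2\})+Ht_{\rm mix}/\dm)$ samples~\cite{liAsync}. Peng~\cite{peng} obtained an additive hitting-time term for ordinary $Q$-learning, with leading term $H^4/(\dm\eps^2)$. With a simulator, Chen, Lu and Zhang~\cite{chen} find an $\eps$-optimal policy from $\tilde O(|\gX|H^3/\eps^2)$ samples for all $\eps<H$. They construct the policy by a separate certification procedure, since greedy policies of accurate iterates can be poor.

\noindent\textbf{Related works on model-based $Q$-learning:}
The $H^3$ rate for the solution of a frozen empirical model was proved in~\cite{azar} and extended in~\cite{agarwal,liBreak,zc24}. The best result we know is that of Zurek and Chen~\cite{zc26}. They show that $O(|\gX|H^3\eps^{-2}\ln(|\gX|/\delta))$ simulator calls suffice for values and policies at every $\eps\le H$, and they give a matching lower bound for nonadaptive policy learning. These theorems do not cover SyncMBQ, whose iterate depends on a whole sequence of models and solves none of them. The difference matters most for policies, because time-varying errors can cost approximate value iteration an extra horizon factor~\cite{scherrer}. To our knowledge, \eqref{eq:old} is the best earlier bound for SyncMBQ.

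\section{Preliminaries}

\subsection{Markov decision process}

The state set $\gS$ and action set $\gA$ are finite, $\gX=\gS\times\gA$, and $\gamma\in(0,1)$. From $x=(s,a)$ the next state $s'$ has law $p^x$, and the reward is $r(x,s')\in[-1,1]$. The matrix $P$ has rows $p^x$, and $R(x)=\E_{p^x}r(x,\cdot)$. For $Q\in\R^{\gX}$ put
\[
V_Q(s)=\max_aQ(s,a),\qquad TQ=R+\gamma PV_Q .
\]
The optimal $Q$-function $Q^*$ is the fixed point of $T$. It satisfies $\nm{Q^*}\le H$, and $V^*=V_{Q^*}$.

For a policy $\pi:\gS\to\gA$ let $(\Pi^\pi Q)(s)=Q(s,\pi(s))$, $Q^\pi=(I-\gamma P\Pi^\pi)^{-1}R$ and $V^\pi=\Pi^\pi Q^\pi$. The policy is \emph{greedy} for $Q$ if $\Pi^\pi Q=V_Q$, and \emph{$\eps$-optimal} if $\nm{V^*-V^\pi}\le\eps$.

\subsection{Overview of the sampling models}

At time $k\ge1$ the learner observes $x_k$, $s_k'$ and $r(x_k,s'_k)$. We consider three models, the first of which contains the other two.
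\begin{itemize}
\item \emph{Adaptive.} For some filtration $(\mathcal F_k)$, the pair $x_k$ is $\mathcal F_{k-1}$-measurable, and $s'_k$ is $\mathcal F_k$-measurable with law $p^{x_k}$ given $\mathcal F_{k-1}$. The behavior may therefore depend on the current iterate.
\item \emph{I.i.d.} The transitions are independent and $x_k\sim d$, with $\dm>0$. This is the model of~\cite{lim}.
\item \emph{Single trajectory.} Here $x_{k+1}=(s'_k,a_{k+1})$, with $a_{k+1}$ drawn from a fixed behavior policy. The chain $(x_k)$ is irreducible with stationary law $d$. It may be periodic and may start anywhere. We write $\thit=\max_{x,y}\E[\min\{t\ge1:x_{1+t}=x\}\mid x_1=y]$.
\end{itemize}

\subsection{Switched systems}

For $\alpha\in(0,1]$ let $A^\pi=(1-\alpha)I+\alpha\gamma P\Pi^\pi$. This matrix is nonnegative, with row sums $1-\alpha/H$. A Bellman step with input $e\in\R^{\gX}$ is the map
\begin{equation}\label{eq:step}
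Q\mapsto(1-\alpha)Q+\alpha(TQ+e)=\max_\pi A^\pi Q+\alpha(R+e).
\end{equation}
A greedy policy attains the maximum in all coordinates at once. Thus \eqref{eq:step} is a switched system whose modes are policies, a viewpoint due to Lee and He~\cite{leehe}. The map is monotone, and adding a constant $c$ to its argument adds $(1-\alpha/H)c$ to its value.

\section{Synchronous Model-based Q-learning}

We recall the algorithm, analyze its values, and then turn to its greedy policy. All proofs are in the appendices.

\subsection{Model-based approach}

Let $N_k^x$ be the number of visits to $x$ up to time $k$. Let $\hat p_k^x$ be the empirical law of the next states at these visits, and $\hat R_k(x)$ the average reward. Both are zero while $N^x_k=0$. The matrix $\hat P_k$ has rows $\hat p_k^x$, and $\hat T_kQ=\hat R_k+\gamma\hat P_kV_Q$.

\begin{algorithm}[h]
\caption{SyncMBQ~\cite{lim}}\label{alg}
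\begin{algorithmic}[1]
\State Choose $\alpha\in(0,1]$, an integer $m\ge0$, and $Q_1$ with $\nm{Q_1}\le H$.
\For{$k=1,2,\dots$}
\State Observe one transition and form $\hat P_k$ and $\hat R_k$.
\State If $k\le m$, set $Q_{k+1}=Q_k$. Otherwise set $Q_{k+1}=(1-\alpha)Q_k+\alpha\hat T_kQ_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

By induction, $\nm{Q_k}\le H$ for all $k$. The data collection stage in~\cite{lim} has length $m\approx\dm^{-1}\ln(2|\gX|/\delta)$. Our results allow any $m$, including $m=0$. Throughout, $\delta\in(0,1/2]$ and $\iota=\ln(8|\gX|/\delta)$.

\subsection{Switched system perspective on SyncMBQ}

We enclose the iterate between two fixed vectors. Let $\phi(q)=2-q^2/H^2$, and for $0<\eta\le H/2$ define
\begin{equation}\label{eq:UL}
Q^U=Q^*+\eta\,\phi(Q^*),\qquad Q^L=Q^*-\eta\,\phi(Q^*).
\end{equation}
Both are within $2\eta$ of $Q^*$. Further put
\[
g_x(s')=r(x,s')+\gamma V^*(s')-Q^*(x),\qquad b(x)=\frac{\E_{p^x}g_x^2+H}{H^2}.
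\]
Then $\E_{p^x}g_x=0$, $|g_x|\le2H$ and $1/H\le b\le2$. For a law $p$ on $\gS$ write $T_pQ(x)=\E_p[r(x,\cdot)+\gamma V_Q]$.

\begin{lemma}\label{lem:UL}
For every $x$ and every law $p$, both $T_pQ^U(x)-Q^U(x)$ and $Q^L(x)-T_pQ^L(x)$ are at most
\[
2|\E_pg_x|-\frac{\eta}{H^2}\E_pg_x^2-\frac\eta H .
\]
In particular, $TQ^U\le Q^U-\eta b$ and $TQ^L\ge Q^L+\eta b$.
\end{lemma}

\begin{lemma}\label{lem:gain}
For all policies $\pi_1,\pi_2,\dots$ we have $\alpha\sum_{t\ge0}A^{\pi_1}\cdots A^{\pi_t}b\le5$. In particular, $(I-\gamma P\Pi^\pi)^{-1}b\le5$ for every $\pi$.
\end{lemma}

Appendix~\ref{app:UL} proves both lemmas. Lemma~\ref{lem:gain} is a form of the total variance bound of~\cite{azar}. Peng~\cite{peng} proves such a bound with a quadratic function of $Q^*$, and encloses $Q$-learning between fixed points of perturbed Bellman operators. In \eqref{eq:UL} the quadratic itself gives the enclosing vectors, and Lemma~\ref{lem:UL} applies directly to empirical laws.

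\subsection{Concentration inequality}

The negative quadratic term in Lemma~\ref{lem:UL} is matched by the following standard self-normalized bound (see, e.g., \cite{howard}).

\begin{lemma}\label{lem:conc}
Consider adaptive sampling. Fix $x$, a function $f$ with $\E_{p^x}f=0$, and $\lambda,t>0$ with $\lambda\nm f\le1/2$. With probability at least $1-2e^{-t}$, for all $k$ with $N_k^x\ge1$,
\[
|\E_{\hat p^x_k}f|\le\lambda\,\E_{\hat p_k^x}f^2+\frac t{\lambda N_k^x}.
\]
\end{lemma}

A proof is included in Appendix~\ref{app:conc}.

\subsection{Sample complexity of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:value}
Let $0<\eps\le H$, $\alpha\in(0,1]$ and $k_\alpha=\frac H\alpha\ln\frac{4H}\eps$.
\begin{enumerate}
\item[(a)] Under adaptive sampling, fix numbers $t_x>0$. Let $k_1$ be the first $k>m$ such that $N_k^x\ge64H^3t_x/\eps^2$ for all $x$. With probability at least $1-2\sum_xe^{-t_x}$, we have $\nm{Q_k-Q^*}\le\eps$ for all $k\ge k_1+k_\alpha$.
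\item[(b)] Under i.i.d.\ sampling, with probability at least $1-\delta$, we have $\nm{Q_k-Q^*}\le\eps$ for all
\[
k\ge m+1+\frac{384H^3\tau}{\eps^2}+k_\alpha .
\]
\item[(c)] On a single trajectory, with probability at least $1-\delta$, we have $\nm{Q_k-Q^*}\le\eps$ for all
\[
k\ge m+1+\frac{260H^3\iota}{\dm\eps^2}+4\thit\,\iota+k_\alpha .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:value}. Since $\tau\le\ln(|\gX|/\delta)/\dm$, part (b) improves the leading term of \eqref{eq:old} by a factor $H$ and removes its logarithms in $H$ and $1/\eps$. For uniform $d$ we have $\tau=|\gX|\ln(|\gX|/\delta)$, so the online iterate attains the offline rate of~\cite{zc26}. Table~\ref{tab} collects the comparisons.

\begin{table}[h]
\centering
\caption{Sample complexities, with $m=0$ in our results. The term $\mathfrak h$ is a hitting time of the reversed chain.}\label{tab}
\begin{tabular}{lllll}
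\toprule
Result & Samples & Range of $\eps$ & Sampling model & Criterion\\
\midrule
\cite{zc26} & $O(|\gX|H^3\iota/\eps^2)$ & $\le H$ & simulator, offline & value, policy\\
\cite{liAsync} & $\tilde O(H^3/(\dm\eps^2)+Ht_{\rm mix}/\dm)$ & $\le1$ & trajectory & value\\
\cite{peng} & $\tilde O(H^4/(\dm\eps^2)+\mathfrak h)$ & $\le1$ & trajectory & value\\
\cite{lim} & $\tilde O(H^4/(\dm\eps^2)+H/\alpha)$ & $\le H$ (for $\gamma\ge1/2$) & i.i.d. & value\\
\midrule
Theorem~\ref{thm:value}(b) & $O(H^3\tau/\eps^2+k_\alpha)$ & $\le H$ & i.i.d. & value\\
Theorem~\ref{thm:value}(c) & $O(H^3\iota/(\dm\eps^2)+\thit\iota+k_\alpha)$ & $\le H$ & trajectory & value\\
Theorem~\ref{thm:policy} & $\tilde O(H^3/(\dm\eps^2)+H/\alpha)$ & $\le1$ & i.i.d. & greedy policy\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sample complexity of the greedy policy}\label{sec:policy}

A policy that is greedy for an $\eps$-accurate $Q$-function can lose order $H\eps$~\cite{singh}, so Theorem~\ref{thm:value} alone gives $H^5$. To reach $H^3$, we show that the iterate is very close to a sequence that moves slowly.

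In this subsection the sampling is i.i.d. Fix $k>2m$ and put
\[
n=k\dm,\quad L=\ln\frac{8k|\gX|}\delta,\quad k_0=\lceil k/2\rceil,\quad \rho=\Big(1-\frac\alpha H\Big)^{k-k_0},\quad \eta=9\sqrt{\frac{H^3\iota}n}.
\]
For the lemmas we assume, with a large universal constant $C_0$, that
\begin{equation}\label{eq:cond}
n\ge C_0H^2L^2\qquad\text{and}\qquad\alpha k\ge H .
\end{equation}
Then $\eta\le H/4$. Take $Q^U$ and $Q^L$ with this $\eta$, and let
\[
h_x(s')=r(x,s')+\gamma V_{Q^U}(s')-TQ^U(x),\qquad\sigma(x)^2=\E_{p^x}h_x^2,\qquad w_j=\hat T_jQ^U-TQ^U .
\]
Let $\xi_1,\dots,\xi_k$ be independent standard Gaussian vectors in $\R^{\gX}$. Put $W_j=\xi_1+\dots+\xi_j$ and $\Sigma=\operatorname{diag}(\sigma(x)/\sqrt{d(x)})$. The \emph{Gaussian comparison system} is
\begin{equation}\label{eq:gauss}
\bar Q_{k_0}=Q^*,\qquad\bar Q_{j+1}=(1-\alpha)\bar Q_j+\alpha(T\bar Q_j+\bar w_j),\qquad\bar w_j=\Sigma W_j/j\qquad(k_0\le j\le k).
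\end{equation}
Let $\gE$ be the event that $|\bar w_j|\le\eta b$ for all $k_0\le j\le k$.

\begin{lemma}\label{lem:approx}
Assume \eqref{eq:cond}. Then $\sP[\gE]\ge1-\delta/4$, and on $\gE$ we have $Q^L\le\bar Q_j\le Q^U$ for $k_0\le j\le k+1$. Moreover, $(\xi_j)$ can be coupled with the data so that on $\gE$, outside an event of probability at most $\delta/2$,
\[
\nm{Q_k-\bar Q_k}\le CH^2L^2/n+2H\rho .
\]
\end{lemma}

Appendix~\ref{app:approx} contains the proof. The approximation error has order $1/n$, whereas the statistical error has order $1/\sqrt n$.

Next we bound $\bar Q_{k+1}-\bar Q_k$. A martingale argument does not apply directly, because the modes that propagate an input depend on that input. However, each coordinate of $\bar Q_k$ is a convex function of the noise, and advancing time by one step is nearly a rotation of the noise. This leads to the following inequality.

\begin{lemma}\label{lem:rot}
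Let $G(y)=\max_i(c_i+\langle v_i,y\rangle)$ be a maximum of finitely many affine functions. Let $O$ be an orthogonal matrix of determinant one, and let $\beta>0$ satisfy $\|(O-I)^\top v_i\|_2\le\beta$ for all $i$. If $y$ is standard Gaussian, then
\[
\sP\big[|G(Oy)-G(y)|>t\big]\le2e^{-t^2/(8\beta^2)}\qquad(t>0).
\]
\end{lemma}

The bound does not depend on the number of affine functions, which for us is the number of policy sequences. Its proof, in Appendix~\ref{app:rot}, combines interpolation along rotations, as in the Maurey--Pisier argument~\cite{pisier}, with an injective shift of Gaussian measure, in the spirit of the monotone shifts of~\cite{uz}.

\begin{lemma}\label{lem:res}
Assume \eqref{eq:cond}. On $\gE$, outside an event of probability at most $\delta/4$,
\[
\nm{\bar Q_{k+1}-\bar Q_k}\le\alpha\,(C\eta/H+H\rho).
\]
\end{lemma}

This is proved in Appendix~\ref{app:res}. Together, the lemmas give the policy guarantee.

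\begin{theorem}\label{thm:policy}
Consider i.i.d.\ sampling, any $\alpha\in(0,1]$ and any $k>2m$. With probability at least $1-\delta$, every policy $\pi$ that is greedy for $Q_k$ satisfies
\begin{equation}\label{eq:policy}
\nm{V^*-V^\pi}\le C\Big(\sqrt{\frac{H^3\iota}{k\dm}}+\frac{H^3L^2}{k\dm}+H^2e^{-\alpha k/(2H)}\Big).
\end{equation}
For $0<\eps\le1$, the right side is at most $\eps$ once
\begin{equation}\label{eq:policyk}
k\ge C'\Big(\frac{H^3\iota}{\dm\eps^2}+\frac{H^3}{\dm\eps}\ln^2\frac{2H}{\dm\eps\delta}+\frac H\alpha\ln\frac{2H}\eps\Big).
\end{equation}
The constants $C$ and $C'$ are universal.
\end{theorem}

The proof is in Appendix~\ref{app:policy}. It needs no action gap, reward perturbation or averaging, and ties may be broken arbitrarily.

\section{Worst-case Examples}

We test the bounds on explicit hard instances, which are variants of the self-loop construction of~\cite{azar}. Say that a procedure \emph{succeeds} if it meets its goal with probability at least $1-\delta$ on every MDP with the given $\gS$, $\gA$ and $\gamma$.

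\begin{theorem}\label{thm:lower}
Let $|\gS|\ge2$, $\gamma\ge1/2$, $0<\eps\le H/17$ and $\delta\le1/10$. Consider $k$ i.i.d.\ samples under any fixed $d$.
\begin{enumerate}
\item[(a)] If an estimator succeeds in estimating $Q^*$ within $\eps$ in the maximum norm, then $k\ge H^3\tau/(1156\,\eps^2)$.
\item[(b)] If $|\gA|\ge2$ and a procedure succeeds in returning an $\eps$-optimal deterministic policy, then $k\ge H^3\ln(1/\delta)/(1156\,\dm\eps^2)$.
\item[(c)] If SyncMBQ with $Q_1=0$ succeeds in achieving $\nm{Q_k-Q^*}\le\eps$, then $k\ge\frac H{2\alpha}\ln\frac H\eps$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In this parameter range, parts (a) and (c) and Theorem~\ref{thm:value}(b) establish \eqref{eq:new} for $Q_1=0$ and $m=0$. Since $\ln(H/\eps)\le H^2/\eps^2$, SyncMBQ is minimax optimal up to a constant for every $\alpha\in[1/\tau,1]$. For the same step-sizes, part (b) shows that \eqref{eq:policyk} is optimal up to logarithmic factors.

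\section{Conclusion}

Over a wide range of step-sizes, SyncMBQ estimates $Q^*$ as efficiently as any method can, up to a constant, and its greedy policy also attains the $H^3$ rate. The value guarantee survives adaptive sampling, provided that the behavior visits every pair often enough. The policy guarantee has two limitations. Its proof uses i.i.d.\ sampling, and the second term of \eqref{eq:policy} dominates the first when $\eps>1$. We do not know whether that term is necessary, or whether \eqref{eq:policy} holds on a single trajectory.

\appendices

\section{Notations}

Inequalities, absolute values and scalar functions act on vectors coordinatewise. A scalar added to a vector is added to each coordinate. We write $\E_pf=\sum_sp(s)f(s)$. An empty matrix product is the identity. The letter $C$ and the symbols $O(\cdot)$ and $\Theta(\cdot)$ involve only universal constants, which may change from line to line, while $\tilde O(\cdot)$ also hides logarithms.

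\section{Upper and lower comparison vectors}\label{app:UL}

\begin{proof}[Proof of Lemma~\ref{lem:UL}]
The maps $q\mapsto q\pm\eta\phi(q)$ are nondecreasing on $[-H,H]$, because $\eta\le H/2$. Hence
\[
V_{Q^U}=V^*+\eta\phi(V^*),\qquad V_{Q^L}=V^*-\eta\phi(V^*).
\]
With $q=Q^*(x)$, the two quantities in the lemma therefore equal $\pm\E_pg_x+\eta(\gamma\E_p\phi(V^*)-\phi(q))$.

We have $q+g_x=(1-\gamma)Hr(x,\cdot)+\gamma V^*$. Since $\phi$ is concave and is at least $1$ on $[-H,H]$,
\[
\frac1H+\gamma\phi(V^*)\le\phi(q+g_x)=\phi(q)-\frac{2qg_x+g_x^2}{H^2}.
\]
So the two quantities are at most $(\pm1-2\eta q/H^2)\E_pg_x-\eta H^{-2}\E_pg_x^2-\eta/H$. The first coefficient has absolute value at most $2$. The last assertion is the case $p=p^x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Take $\eta=H/2$ and $B=2(Q^U+H)/H$. Then $-H/2\le Q^U\le3H/2$, so $1\le B\le5$. By Lemma~\ref{lem:UL} and $R\ge-1$,
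\[
\gamma P\Pi^\pi B\le\frac2H\Big(Q^U-\frac H2b-R+H-1\Big)\le B-b .
\]
Thus $\alpha b\le B-A^\pi B$ for every $\pi$. Use this with $\pi=\pi_{t+1}$ in the $t$-th summand. The sum telescopes to at most $B$. The last assertion is the case $\alpha=1$.
\end{proof}

\section{Technical lemmas}

\subsection{Visit counts on a trajectory}

\begin{lemma}\label{lem:visit}
On a single trajectory, fix $x$ and an integer $\nu\ge1$. With probability at least $1-2e^{-\iota}$, the pair $x$ is visited at least $\nu$ times by time $1+4\nu/d(x)+4\thit\iota$.
\end{lemma}

\begin{proof}
We use Khas'minskii's moment argument. Let $\theta=\min\{t\ge1:x_{1+t}=x\}$ and $c=1/(2\thit)$, and let $\E_y$ refer to the start $x_1=y$. For an integer $t$ put $M=\max_y\E_y(1+c)^{\theta\wedge t}<\infty$. The identity
\[
(1+c)^{\theta\wedge t}=1+c\sum_{i=1}^{\theta\wedge t}(1+c)^{(\theta\wedge t)-i}
\]
and the Markov property give $\E_y(1+c)^{\theta\wedge t}\le1+cM\E_y\theta$. Hence $M\le1+M/2$, so $M\le2$. Letting $t\to\infty$ gives $\E_y(1+c)^\theta\le2$. Since $\E_x\theta=1/d(x)$, it also gives $\E_x(1+c)^\theta\le1+2c/d(x)$.

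By the strong Markov property, the number $\theta_\nu$ of steps needed for $\nu$ visits satisfies $\E(1+c)^{\theta_\nu}\le2e^{2c\nu/d(x)}$. Apply Markov's inequality and $\ln(1+c)\ge c/2$.
\end{proof}

\subsection{Gaussian coupling}

We use two known facts.

\emph{(F1)} If $Y$ is a sum of independent variables with values in $[0,c^2]$, then for $t\ge1$ we have $|\sqrt Y-\sqrt{\E Y}|\le Cc\sqrt t$ with probability at least $1-2e^{-t}$. This follows from Bernstein's inequality.

\emph{(F2)} Let $Y_1,\dots,Y_\nu$ be independent and centered, with $|Y_i|\le c$ and total variance $\varsigma^2$. They can be coupled with a standard normal $Z$ so that, for $t\ge1$,
\[
\sP\Big[\big|\textstyle\sum_iY_i-\varsigma Z\big|>Cc(t+\ln\nu)\Big]\le e^{-t}.
\]
This follows from Sakhanenko's theorem~\cite[Theorem~1]{zaitsev}, which says the following. If $\E|Y_i|^3e^{|Y_i|/a}\le a\E Y_i^2$ for all $i$, there is a coupling with independent centered normals $Y'_i$ of the same variances such that $\E\exp(\max_j|\sum_{i\le j}(Y_i-Y_i')|/(Ca))\le1+\varsigma/a$. Take $a=2c$ and apply Markov's inequality.

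We need a coupling that is accurate and in which the Gaussian noise depends on each empirical row through only a few parameters. We obtain one by running the dyadic scheme of~\cite{kmt} conditionally on multisets of samples.

\begin{lemma}\label{lem:couple}
In the setting of Section~\ref{sec:policy}, assume \eqref{eq:cond} and let $\ell=\lceil\log_2k\rceil$. The array $\xi=(\xi_j)$ can be coupled with the data so that the following hold.
\begin{enumerate}
\item[(i)] Condition on the sequence $(x_i)$. For each $x$ and $j\le k$ we can write $\xi=\xi^\circ+Jz$. Here $\xi^\circ$ is independent of $\hat p_j^x$, the random vector $z$ has dimension at most $\ell+1$, and $J$ is a nonrandom matrix of Euclidean operator norm at most one.
\item[(ii)] With probability at least $1-\delta/4$, for all $x$ and $k_0\le j\le k$,
\[
N_j^x\ge n/4,\qquad|w_j(x)-\bar w_j(x)|\le CHL^2/n,\qquad\nm z\le CL .
\]
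\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{block} is $\{1,\dots,2^\ell\}$ or an interval obtained from it by repeated halving. A block $I$ with $|I|\ge2$ has halves $I_1,I_2$. For $y\in\R^{2^\ell}$ put $y(I)=\sum_{i\in I}y_i$, $D_Iy=y(I_1)-y(I_2)$ and $D_0y=\sum_iy_i$. The numbers $D_Iy/\sqrt{|I|}$ and $D_0y/2^{\ell/2}$ are the coordinates of $y$ in the orthonormal Haar basis. The expansion of the indicator of $\{1,\dots,t\}$ involves only the index $0$ and the at most $\ell$ blocks that contain both $t$ and $t+1$. It gives
\begin{equation}\label{eq:haar}
|y_1+\dots+y_t|\le|D_0y|+\ell\max_I|D_Iy| .
\end{equation}

Below there are $O(k|\gX|)$ probabilistic estimates. We choose the constants so that each fails with probability at most $e^{-aL}$, for a large universal $a$. They then hold together with probability at least $1-\delta/4$.

Fix $x$ and write $h=h_x$, $\sigma=\sigma(x)$ and $d=d(x)$. Note that $|h|\le3H$. Generate the next state at the $i$-th visit to $x$ as $X_i$, where $X_1,X_2,\dots$ are i.i.d.\ with law $p^x$ and independent of $(x_j)$. Different pairs $x$ use independent sequences and independent auxiliary randomness.

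\emph{Step 1: Gaussians indexed by visits.}
Let $M_I$ be the multiset $\{X_i:i\in I\}$. For $|I|\ge2$, pair the $i$-th index of $I_1$ with the $i$-th index of $I_2$, and condition on the unordered pairs of samples. Then $D_Ih(X)$ is a sum of independent symmetric variables bounded by $6H$. Its conditional variance $\varsigma^2$ is a sum of independent variables in $[0,36H^2]$, and $\E\varsigma^2=|I|\sigma^2$.

Apply (F2) conditionally, and (F1) to $\varsigma^2$. We obtain a standard normal $Z_I$ that is independent of the unordered pairs, and hence of $M_I$, with the estimates
\begin{equation}\label{eq:ZI}
|Z_I|\le C\sqrt L,\qquad\big|D_Ih(X)-\sigma\sqrt{|I|}\,Z_I\big|\le CHL .
\end{equation}
Likewise, (F2) gives a standard normal $Z_0$ with $|Z_0|\le C\sqrt L$ and $|D_0h(X)-\sigma2^{\ell/2}Z_0|\le CHL$.

Now redraw each $Z_I$ from its conditional law given $(M_{I_1},M_{I_2})$, and $Z_0$ from its conditional law given the multiset of the whole interval. Use independent auxiliary randomness for each draw. Both $D_Ih(X)$ and $M_I$ are functions of $(M_{I_1},M_{I_2})$, so the properties above are preserved. We claim:
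\begin{quote}
$(*)$ For every block $I$, the variables $Z_{I'}$ with $I'\subseteq I$ are independent standard normals, jointly independent of $M_I$.
\end{quote}
The claim is empty for $|I|=1$. Suppose it holds for $I_1$ and $I_2$. The two halves use independent samples, so the variables $Z_{I'}$ with $I'\subsetneq I$ are independent standard normals, jointly independent of $(M_{I_1},M_{I_2})$ and of the auxiliary randomness for $I$. The latter objects determine $(Z_I,M_I)$, and $Z_I$ is independent of $M_I$. This proves $(*)$.

It follows that $Z_0$ and all the $Z_I$ are independent. Let $\zeta$ be the standard Gaussian vector with these Haar coordinates. By \eqref{eq:haar} and \eqref{eq:ZI},
\begin{equation}\label{eq:c1}
\Big|\sum_{i\le t}\big(h(X_i)-\sigma\zeta_i\big)\Big|\le CHL^2\qquad(t\le2^\ell).
\end{equation}

\emph{Step 2: Gaussians indexed by time.}
Condition on $(x_j)$. Put $y_j=\zeta_{N_j^x}$ if $x_j=x$, and $y_j=0$ otherwise. For a block $I$ whose halves contain $n_1$ and $n_2$ visits to $x$, let
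\[
Z_I'=\frac{n_2\,y(I_1)-n_1\,y(I_2)}{\sqrt{n_1n_2(n_1+n_2)}},\qquad\text{and let}\qquad Z'_0=\frac{D_0y}{\sqrt{N^x_{2^\ell}}}.
\]
Whenever a denominator is zero, use a fresh standard normal instead.

These are orthonormal linear forms in $\zeta$ and the fresh normals. Indeed, each has variance one, and disjoint blocks use disjoint variables. The coefficients of $Z'_I$ sum to zero over the visits in $I$, while those of a larger block, and of $Z'_0$, are constant there. Let $\xi(x)=(\xi_j(x))_{j\le2^\ell}$ have Haar coordinates $Z'$. Given $(x_j)$, the vectors $\xi(x)$ are standard Gaussian and independent across $x$. So $\xi$ has the required law.

With fractions read as zero when $n_1+n_2=0$, direct substitution gives
\[
D_Iy=\frac{n_1-n_2}{n_1+n_2}\,y(I)+2\sqrt{\frac{n_1n_2}{n_1+n_2}}\,Z_I'.
\]
By (F1) for the sequence $(x_j)$, both $\sqrt{n_1}$ and $\sqrt{n_2}$ are within $C\sqrt L$ of $\sqrt{d|I|/2}$. Gaussian tails give $|y(I)|\le C\sqrt{(n_1+n_2)L}$ and $|Z'_I|\le C\sqrt L$. The first term is then $O(L)$, because $|n_1-n_2|\le\sqrt{2(n_1+n_2)}\,|\sqrt{n_1}-\sqrt{n_2}|$. The coefficient of $Z'_I$ is $\sqrt{d|I|}+O(\sqrt L)$, because the harmonic mean of $n_1$ and $n_2$ lies between them.

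Hence $|D_Iy-\sqrt d\,D_I\xi(x)|\le CL$. The same holds for $D_0$, by (F1) for $N^x_{2^\ell}$. Now \eqref{eq:haar} gives
\begin{equation}\label{eq:c2}
\Big|\sum_{i\le N_j^x}\zeta_i-\sqrt d\,W_j(x)\Big|\le CL^2\qquad(j\le k).
\end{equation}

\emph{Step 3: proof of (i).}
Let $t=N_j^x$. Let $z$ consist of $Z_0$ and the $Z_I$ for which $I$ contains both $t$ and $t+1$. Every other block lies in a maximal block that is contained in $\{1,\dots,t\}$ or in its complement. These maximal blocks are disjoint, and their multisets determine $\hat p_j^x$. By $(*)$, the remaining $Z_I$ are jointly independent of $\hat p^x_j$. This stays true when we adjoin the fresh normals and the variables of all other pairs. The array $\xi$ is the image of all these normals under a matrix with orthonormal rows. Splitting off the columns that belong to $z$ gives (i).

\emph{Step 4: proof of (ii).}
The bound on $z$ was obtained in Step 1. Let $k_0\le j\le k$, so that $jd\ge n/2$. By (F1) and \eqref{eq:cond}, $|N_j^x-jd|\le C\sqrt{jdL}\le jd/2$, and so $N_j^x\ge n/4$. A Gaussian tail bound gives $|\bar w_j(x)|\le CH\sqrt{L/(jd)}$. By \eqref{eq:c1} and \eqref{eq:c2},
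\[
N_j^xw_j(x)=\sum_{i\le N_j^x}h(X_i)=jd\,\bar w_j(x)+O(HL^2)=N_j^x\bar w_j(x)+O(HL^2).
\]
Divide by $N_j^x$.
\end{proof}

\section{Omitted proofs}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

For $u\ge-1/2$ we have $e^{u-u^2}\le1+u$. Therefore, for either sign,
\[
\exp\sum_{j\le k:\,x_j=x}\big(\pm\lambda f(s_j')-\lambda^2f(s_j')^2\big)
\]
is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it ever exceeds $e^t$ with probability at most $e^{-t}$. Take logarithms and divide by $\lambda N_k^x$. \qed

\subsection{Proof of Theorem~\ref{thm:value}}\label{app:value}

(a) Take $\eta=\eps/4$. Apply Lemma~\ref{lem:conc} to each $g_x$, with $\lambda=\eta/(2H^2)$ and $t=t_x$. On the resulting event, for all $x$ and all $k\ge k_1$,
\[
2|\E_{\hat p_k^x}g_x|-\frac\eta{H^2}\E_{\hat p_k^x}g_x^2\le\frac{4H^2t_x}{\eta N_k^x}\le\frac\eta H .
\]
By Lemma~\ref{lem:UL}, $\hat T_kQ^U\le Q^U$ and $\hat T_kQ^L\ge Q^L$ for all $k\ge k_1$. For these $k$ the matrix $\hat P_k$ is stochastic, so the update has the monotonicity and shift properties of \eqref{eq:step}. Since $\nm{Q_{k_1}-Q^*}\le2H$, induction gives
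\[
Q^L-2H(1-\alpha/H)^{k-k_1}\le Q_k\le Q^U+2H(1-\alpha/H)^{k-k_1}.
\]
For $k\ge k_1+k_\alpha$ this yields $\nm{Q_k-Q^*}\le2\eta+\eps/2=\eps$.

(b) Take $t_x=3\tau d(x)$. By the definition of $\tau$, we have $\sum_xe^{-t_x}\le\sum_i(\delta/i)^3\le1.21\,\delta^3$. At time $\lceil384H^3\tau/\eps^2\rceil$, the mean count of $x$ is at least $128H^3t_x/\eps^2$, which is twice the threshold in (a). By Chernoff's bound, the count is below the threshold with probability at most $\exp(-16H^3t_x/\eps^2)\le e^{-t_x}$. The total failure probability is at most $3.63\,\delta^3\le\delta$.

(c) Take $t_x=\iota$, and apply Lemma~\ref{lem:visit} with $\nu=\lceil64H^3\iota/\eps^2\rceil\le65H^3\iota/\eps^2$. The total failure probability is at most $4|\gX|e^{-\iota}\le\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

\emph{Step 1: the event $\gE$.}
Up to an additive constant, $h_x=g_x+\gamma\eta\phi(V^*)$, and $\eta\phi$ is $1$-Lipschitz on $[-H,H]$. Write $\operatorname{sd}$ for standard deviation under $p^x$. Then $\sigma(x)\le\operatorname{sd}(g_x)+\operatorname{sd}(\gamma V^*)\le2\operatorname{sd}(g_x)+1$. By the definition of $b$ and $b\ge1/H$,
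\begin{equation}\label{eq:sigma}
\sigma^2\le9H^2b,\qquad\sigma\le3H^{3/2}b .
\end{equation}
By the Gaussian maximal inequality, with probability at least $1-2|\gX|e^{-\iota}=1-\delta/4$ we have $\nm{W_j}\le\sqrt{2k\iota}$ for all $j\le k$. In that case $|\bar w_j|\le2\sigma\sqrt{2\iota/n}\le\eta b$ for $k_0\le j\le k$, so $\gE$ holds.

On $\gE$, Lemma~\ref{lem:UL} gives $TQ^U+\bar w_j\le Q^U$ and $TQ^L+\bar w_j\ge Q^L$. Monotonicity gives $Q^L\le\bar Q_j\le Q^U$. Put
\[
U_j=Q^U-\bar Q_j,\qquad u_j=V_{Q^U}-V_{\bar Q_j}.
\]
On $\gE$ both have entries in $[0,4\eta]$, and
\begin{equation}\label{eq:U}
U_{j+1}\ge(1-\alpha)U_j+\alpha\gamma Pu_j .
\end{equation}

\emph{Step 2: concentration for $u_j$.}
Use the coupling of Lemma~\ref{lem:couple}, and let $f_{j,x}=u_j-\E_{p^x}u_j$. We show that on $\gE$, outside an event of probability at most $\delta/2$, the estimates in Lemma~\ref{lem:couple}(ii) hold together with
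\begin{equation}\label{eq:f}
|\E_{\hat p_j^x}f_{j,x}|\le\frac1{4H}\E_{\hat p_j^x}f_{j,x}^2+\frac{CHL^2}n\qquad(x\in\gX,\ k_0\le j\le k).
\end{equation}
As in~\cite{agarwal}, we cover the few parameters that carry the dependence. Fix $j$ and $x$, and condition on $(x_i)$ and $\xi^\circ$. For a nonrandom vector $z'$, let $u^{z'}$ be the vector $u_j$ computed from the noise $\xi^\circ+Jz'$ and then clipped to $[0,4\eta]$.

Changing $z'$ by a vector of Euclidean length $t$ changes each coordinate of $W_i$ by at most $t\sqrt i$. For $i\ge k_0$ it therefore changes each coordinate of $\bar w_i$ by at most $3Ht\sqrt{2/n}\le t$. By contraction, it changes each coordinate of $u^{z'}$ by at most $Ht$.

The cube $\nm{z'}\le CL$ has a Euclidean $(1/k)$-net with at most $e^{CL^2}$ points, since its dimension is at most $\ell+1$. Under our conditioning, $\hat p_j^x$ is still distributed as the empirical law of $N^x_j$ independent samples from $p^x$. At each net point apply Lemma~\ref{lem:conc} to $u^{z'}-\E_{p^x}u^{z'}$, which is bounded by $4\eta\le H$. Use $\lambda=1/(4H)$, and take for $t$ a large multiple of $L^2$. The union bound over the net and over $(j,x)$ costs at most $\delta/4$.

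On $\gE$ we have $u_j=u^z$. Passing from the nearest net point to $z$ changes each side of the inequality by at most $2H/k\le2H/n$. Together with $N_j^x\ge n/4$, this proves \eqref{eq:f}.

\emph{Step 3: a moving enclosure.}
Work on the event of Step 2. Let $c=C_1H^2L^2/n$, with a universal $C_1$ chosen below. Define
\[
\psi(t)=c+\frac{t(8\eta-t)}{2H}\quad(0\le t\le4\eta),\qquad\psi(t)=\psi(4\eta)\quad(t>4\eta).
\]
This function is concave, nondecreasing and $1$-Lipschitz. It is at most $c+8\eta^2/H\le CH^2L^2/n$. With $\varrho_j=2H(1-\alpha/H)^{j-k_0}$, it therefore suffices to prove
\begin{equation}\label{eq:ind}
|Q_j-\bar Q_j|\le\psi(U_j)+\varrho_j\qquad(k_0\le j\le k).
\end{equation}
This holds at $j=k_0$. Assume it at some $j<k$. We first deduce that
\begin{equation}\label{eq:indV}
|V_{Q_j}-V_{\bar Q_j}|\le\psi(u_j)+\varrho_j .
\end{equation}
For the upper bound, note that $U_j(s,a)\le u_j(s)+V_{\bar Q_j}(s)-\bar Q_j(s,a)$. Since $\psi$ is nondecreasing and $1$-Lipschitz, $\bar Q_j(s,a)+\psi(U_j(s,a))\le V_{\bar Q_j}(s)+\psi(u_j(s))$ for every $a$. For the lower bound, take $a$ greedy for $\bar Q_j$ at $s$, so that $U_j(s,a)\le u_j(s)$.

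Since $j\ge k_0>m$, subtracting the two recursions gives $Q_{j+1}-\bar Q_{j+1}=(1-\alpha)(Q_j-\bar Q_j)+\alpha F$, where
\[
F=\gamma\hat P_j(V_{Q_j}-V_{\bar Q_j})-\gamma(\hat P_j-P)u_j+w_j-\bar w_j .
\]
Fix $x$, and write $\hat\E=\E_{\hat p_j^x}$, $\bar u=\E_{p^x}u_j$ and $f=f_{j,x}$. On $[0,4\eta]$ the function $\psi$ is quadratic, so
\[
\hat\E\psi(u_j)\le\psi(\bar u)+|\hat\E f|-\frac1{2H}\hat\E f^2 .
\]
By \eqref{eq:indV}, \eqref{eq:f} and Lemma~\ref{lem:couple}(ii),
\[
|F(x)|\le\gamma\varrho_j+\gamma\psi(\bar u)+\gamma\Big(2|\hat\E f|-\frac{\hat\E f^2}{2H}\Big)+|w_j(x)-\bar w_j(x)|\le\gamma\varrho_j+\gamma\psi(\bar u)+\frac{CHL^2}n .
\]
The last constant does not depend on $C_1$, and we take $C_1$ equal to it. The last term is then $(1-\gamma)\psi(0)$, so concavity gives $|F|\le\gamma\varrho_j+\psi(\gamma Pu_j)$. By concavity again and \eqref{eq:U},
\[
|Q_{j+1}-\bar Q_{j+1}|\le(1-\alpha)\psi(U_j)+\alpha\psi(\gamma Pu_j)+\varrho_{j+1}\le\psi(U_{j+1})+\varrho_{j+1}.
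\]
This proves \eqref{eq:ind}. \qed

\subsection{Proof of Lemma~\ref{lem:rot}}\label{app:rot}

Write $O=e^K$, where $K$ is real and skew-symmetric, with eigenvalues $\mathrm i\theta$ satisfying $|\theta|\le\pi$. The two matrices share an orthonormal eigenbasis over $\mathbb C$, and $|\theta|\le2|e^{\mathrm i\theta}-1|$. Hence $\|Kv_i\|_2\le2\beta$ for all $i$.

Discard repeated affine functions, and let $\Omega_i$ be the open set on which the $i$-th one is the unique maximizer. These sets cover the space up to a null set. Put $v(y)=v_i$ on $\Omega_i$.

For every $\lambda\in\R$, the translates $\Omega_i+\lambda Kv_i$ are pairwise disjoint. To see this, let $y\in\Omega_i$ and $y'\in\Omega_l$ with $i\ne l$. Adding the two strict inequalities gives $\langle v_i-v_l,y-y'\rangle>0$. If $y+\lambda Kv_i=y'+\lambda Kv_l$, this inner product would equal $-\lambda\langle v_i-v_l,K(v_i-v_l)\rangle=0$.

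The Gaussian measures of the translates therefore sum to at most one. By a change of variables on each of them,
\[
\E\exp\Big(-\lambda\langle y,Kv(y)\rangle-\frac{\lambda^2}2\|Kv(y)\|_2^2\Big)\le1 .
\]
Since $K^\top=-K$, we get $\E\exp(\lambda\langle v(y),Ky\rangle)\le e^{2\lambda^2\beta^2}$.

Each $y_t=e^{tK}y$ is standard Gaussian, and $t\mapsto G(y_t)$ is Lipschitz. By Fubini's theorem, almost surely $y_t\in\bigcup_i\Omega_i$ for almost all $t$. Hence
\[
G(Oy)-G(y)=\int_0^1\langle v(y_t),Ky_t\rangle\,dt .
\]
Jensen's inequality gives $\E e^{\lambda(G(Oy)-G(y))}\le e^{2\lambda^2\beta^2}$ for all $\lambda\in\R$. Chernoff's bound finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:res}}\label{app:res}

Fix $x$. Throughout, $j$ ranges over $k_0,\dots,k-1$. Let $\Phi(q;(e_j))$ be the $x$-coordinate of the result of running \eqref{eq:step} from $q$ with inputs $e_j$. By monotonicity,
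\begin{equation}\label{eq:Phi}
\Phi(q;(e_j))=\max_{\pi_{k_0},\dots,\pi_{k-1}}\Big\{\mu_{k_0-1}^\top q+\alpha\sum_j\mu_j^\top(R+e_j)\Big\},
\end{equation}
where $\mu_i^\top$ is row $x$ of $A^{\pi_{k-1}}\cdots A^{\pi_{i+1}}$. For every policy sequence we have $0\le\mu_j\le1$ and $\|\mu_{k_0-1}\|_1=\rho$. Lemma~\ref{lem:gain} gives $\alpha\sum_j\mu_j^\top b\le5$. Also,
\[
\bar Q_k(x)=\Phi(Q^*;(\bar w_j)),\qquad\bar Q_{k+1}(x)=\Phi(Q^*+\alpha\bar w_{k_0};(\bar w_{j+1})).
\]

\emph{Step 1: the rotation.}
The vector $y=(W_{k_0}/\sqrt{k_0},\xi_{k_0+1},\dots,\xi_k)$ is standard Gaussian. By \eqref{eq:Phi}, $\bar Q_k(x)=G(y)$, where $G$ is a maximum of finitely many affine functions and does not depend on the last block of $y$. Define $O$ by
\[
Oy=\big(W_{k_0+1}/\sqrt{k_0+1},\ \xi_{k_0+2},\dots,\xi_k,\ *\big).
\]
The displayed coordinates are orthonormal linear forms in $y$. We choose the last block $*$ so that $O$ is orthogonal with determinant one.

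Put $\theta=(k_0+1)\big(1-\sqrt{k_0/(k_0+1)}\big)\in[0,1]$. Replacing $y$ by $Oy$ replaces $W_j$ by $W_{j+1}-\theta W_{k_0+1}/(k_0+1)$. So $G(Oy)=\Phi(Q^*;(w'_j))$, where
\begin{equation}\label{eq:wprime}
w_j'=\bar w_j+\frac{\Sigma\xi_{j+1}-\theta\bar w_{k_0+1}}j=\bar w_{j+1}+\frac{\bar w_{j+1}-\theta\bar w_{k_0+1}}j .
\end{equation}

\emph{Step 2: $G(Oy)$ is close to $\bar Q_k(x)$.}
Let $v$ be the gradient of the affine function that belongs to a fixed policy sequence. Then $\|(O-I)^\top v\|_2$ is the standard deviation of $\alpha\sum_j\mu_j^\top(w_j'-\bar w_j)$. We bound it with the first form in \eqref{eq:wprime}, together with \eqref{eq:sigma} and $\alpha k\ge H$.

The terms with $\xi_{j+1}$ are independent. Since $\mu_j^2\le\mu_j$, their total variance is at most
\[
\frac{4\alpha^2}{k^2\dm}\sum_j\mu_j^\top\sigma^2\le\frac{180\,\alpha H^2}{kn}\le\frac{180\,\alpha^2H}n .
\]
The coordinates of $\bar w_{k_0+1}$ have standard deviations at most $\sigma\sqrt{2/n}$. By Minkowski's inequality, the sum of the remaining terms has standard deviation at most
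\[
\frac2k\sqrt{\frac2n}\;\alpha\sum_j\mu_j^\top\sigma\le\frac{43H^{3/2}}{k\sqrt n}\le43\,\alpha\sqrt{\frac Hn}.
\]
So Lemma~\ref{lem:rot} applies with $\beta=57\alpha\sqrt{H/n}$. With probability at least $1-2e^{-\iota}$,
\[
|G(Oy)-\bar Q_k(x)|\le\beta\sqrt{8\iota}\le C\alpha\eta/H .
\]

\emph{Step 3: $G(Oy)$ is close to $\bar Q_{k+1}(x)$.}
On $\gE$, the second form in \eqref{eq:wprime} gives $|w_j'-\bar w_{j+1}|\le4\eta b/k$. Also $\nm{\bar w_{k_0}}\le2\eta\le H$. By \eqref{eq:Phi},
\[
|G(Oy)-\bar Q_{k+1}(x)|\le20\eta/k+\alpha H\rho\le\alpha(20\eta/H+H\rho).
\]
Add the two estimates and take a union bound over $x$. \qed

\subsection{Proof of Theorem~\ref{thm:policy}}\label{app:policy}

If \eqref{eq:cond} fails, the right side of \eqref{eq:policy} exceeds $2H$ for large $C$, and there is nothing to prove. Otherwise, with probability at least $1-\delta$, the event $\gE$ and the conclusions of Lemmas~\ref{lem:approx} and~\ref{lem:res} all hold. Put
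\[
\Delta_1=\nm{Q_k-\bar Q_k},\qquad\Delta_2=\nm{\bar Q_{k+1}-\bar Q_k}/\alpha .
\]
If $\pi$ is greedy for $Q_k$, then $\Pi^\pi\bar Q_k\ge V_{\bar Q_k}-2\Delta_1$. By \eqref{eq:gauss},
\[
\bar Q_k\le T\bar Q_k+\eta b+\Delta_2\le R+\gamma P\Pi^\pi\bar Q_k+\eta b+2\Delta_1+\Delta_2 .
\]
Apply the nonnegative matrix $(I-\gamma P\Pi^\pi)^{-1}$ and Lemma~\ref{lem:gain} to get $\bar Q_k\le Q^\pi+5\eta+H(2\Delta_1+\Delta_2)$. Since $V_{\bar Q_k}\ge V^*-2\eta$,
\[
V^*-V^\pi\le7\eta+4H\Delta_1+H\Delta_2\le C\big(\eta+H^3L^2/n+H^2\rho\big).
\]
As $\rho\le e^{1-\alpha k/(2H)}$, this is \eqref{eq:policy}. Under \eqref{eq:policyk}, each of its three terms contributes at most $\eps/3$. For the second term we use $|\gX|\le1/\dm$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Choose a state $s_0$, and make it absorbing with reward $0$. Every pair $x=(s,a)$ with $s\ne s_0$ has reward $1$. It moves to $s_0$ with probability $\theta_x/H$ and otherwise stays at $s$, where $\theta_x\in[0,1]$. Always playing $a$ at $s$ has value $H/(1+\gamma\theta_x)$. This equals $Q^*(x)$ when $a$ minimizes $\theta_{(s,\cdot)}$, and its derivative in $\theta_x$ is at most $-H/8$. Put $\kappa=17\eps/H\le1$.

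(a) Fix $i$ and consider the $i$ least likely pairs. Let $s_0$ be a state to which the fewest of them belong. Those that do not belong to $s_0$ form a set $\mathcal K$ with $|\mathcal K|\ge i/2$.

In the null model all $\theta_x=1$. For $x\in\mathcal K$, model $x$ changes only $\theta_x$, to $1-\kappa$. This raises $Q^*(x)$ by at least $\kappa H/8>2\eps$. Let $\mathcal B$ be the event that the estimate is more than $\eps$ from the null $Q^*$. For a successful estimator, $\mathcal B$ has probability at most $\delta$ under the null model and at least $1-\delta$ under each model $x$.

Let $\Lambda_x$ be the likelihood ratio of model $x$ to the null model, and let $\E_0$ denote null expectation. A single sample concerns only one pair, so $\E_0\Lambda_x\Lambda_{x'}=1$ for $x\ne x'$. Moreover,
\[
\E_0\Lambda_x^2=\Big(1+\frac{d(x)\kappa^2}{\gamma H}\Big)^k\le e^{E},\qquad E:=\frac{578\,k\,d_{(i)}\eps^2}{H^3}.
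\]
The average $\bar\Lambda$ of the $\Lambda_x$ thus has mean one and variance at most $e^E/|\mathcal K|$. By the Cauchy--Schwarz inequality,
\[
1-2\delta\le\E_0[(\bar\Lambda-1)\mathbf 1_{\mathcal B}]\le\sqrt{2\delta e^E/i}.
\]
Since $\delta\le1/10$, we get $e^E\ge0.32\,i/\delta\ge\sqrt{i/\delta}$. Hence $k\ge H^3\ln(i/\delta)/(1156\,d_{(i)}\eps^2)$. Maximize over $i$.

(b) Let $x=(s,a)$ be a least likely pair, and take $s_0\ne s$. Give all other pairs outside $s_0$ the parameter $1-\kappa/2$. Compare the null model $\theta_x=1$ with the alternative $\theta_x=1-\kappa$. A wrong choice at $s$ loses at least $\kappa H/16>\eps$. So an $\eps$-optimal policy avoids $a$ at $s$ in the null model and plays it in the alternative. Repeat the computation in (a) with $i=1$, $\mathcal K=\{x\}$ and $\mathcal B=\{\pi(s)=a\}$.

(c) Let all rewards equal $1$, so that $Q^*=H$. On every sample path, induction gives $Q_k\le H-H(1-\alpha/H)^{k-1}$. Since $\alpha/H\le1/2$, the error is at least $He^{-2\alpha k/H}$. \qed

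\end{document}
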